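# Sharp Moment Thresholds for Debiased Estimation of General Treatment Models by Calibrated Weighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machine-learned weights can be debiased by calibrating them to balance an estimated outcome regression. Wu, Wang, Huang and Zhang (2025) proved that this method is efficient for general treatment models. When the weights converge at rate $N^{-\zeta}$, they require the balanced function to have at least $1/\zeta$ moments. We determine how far this requirement can be relaxed. Suppose that $0<\zeta<1/2$, that a product-rate condition and standard regularity conditions hold, and that the calibration discrepancy grows like $w^\alpha$. If the weighted score and the weighted balanced function have $\kappa>2$ moments, efficiency is guaranteed if and only if
$$\kappa\ge \frac{2\alpha}{\alpha-1+2\zeta}.$$
Hence $1/\zeta$ is exact for entropy calibration and empirical likelihood, while any $\kappa>2$ suffices for range-restricted calibration. Below the threshold we find the worst-case exponent of the error. Entropy calibration can then make a consistent estimator inconsistent, even when the true regression is balanced. For linear dose-response models with known regression and regularly varying tails, we also derive a non-normal limit for entropy calibration. Finally, we exhibit the threshold in a linear Gaussian model, where $1/\kappa$ is replaced by the correlation between treatment and covariate.

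## 1 Introduction

Weighting is a standard way to estimate causal effects under unconfoundedness. With many covariates, the weights are usually learned by flexible methods, whose bias passes to the estimated effect. Double/debiased machine learning corrects this bias by adding terms to the score (Chernozhukov et al., 2018; Kallus et al., 2024). Calibration instead changes the weights as little as possible, in a chosen discrepancy, until certain functions of the data are balanced (Deville and Särndal, 1992; Hainmueller, 2012).

Wu et al. (2025) developed the second approach for the general treatment model of Ai et al. (2021). Their balanced neural networks weighting (BNNW) estimator is efficient under a product-rate condition, whichever smooth discrepancy is used. Their theorem has an unusual hypothesis: if the weights converge at rate $N^{-\zeta}$, the balanced function, called the instrument, must have $1/\zeta$ moments. At their rate for $s_\pi$-smooth weights and $d$ covariates, this means more than $2+(d+1)/s_\pi$ moments. Later work has weakened product-rate conditions by using other estimators (Zhang et al., 2026; Gu, 2026) and has developed related calibration methods (Lee and Kim, 2026). To our knowledge, the necessity of this moment condition has not been studied.

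Classical theory suggests that the discrepancy should not matter. When the initial imbalance is of order $N^{-1/2}$, smooth discrepancies are first-order equivalent (Deville and Särndal, 1992; Newey and Smith, 2004). The closest negative results concern a fixed misspecification. There, empirical likelihood can lose $\sqrt N$-consistency (Schennach, 2007), and its weights can concentrate on extreme observations (Ghosh and Chaudhuri, 2019). Yang et al. (2026) also note that the entropy objective alone does not supply the weight concentration bound needed in their analysis. Debiasing lies between the two classical regimes, since the imbalance vanishes, but more slowly than $N^{-1/2}$.

This paper gives matching upper and lower bounds in that intermediate regime. We find an explicit exponent $\omega$, depending on $\zeta$, the moments of the instrument and the growth of the discrepancy. Suppose that the weighted score has $r>2$ moments and the weighted instrument has at least as many. Under the assumptions of Section 4.1, efficiency is guaranteed exactly when $\omega+1/r\le1/2$. With $r$ moments also for the Lipschitz constant of the score regression, the worst-case error is $N^{\omega+1/r-1+o(1)}$ when $1/2<\omega+1/r\le1$. For larger values the estimator can be inconsistent. The upper bound allows non-smooth losses and unbounded weights. The lower bound uses a fixed distribution, a randomized binary treatment and the true outcome regression.

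Our second contribution describes the failure for least squares with a known regression. Under regular variation, entropy calibration at the threshold converges to a nonnegative lasso over a Poisson process. In a linear Gaussian model with correlation $0<\varrho<1/2$, it is efficient when $\varrho<\zeta$. When $\varrho>\zeta$, it fails to improve the exponent $\zeta$ for a half-space of bias directions.

The lower bounds concern the calibration estimator, with initial weights that satisfy the usual rate assumptions. They do not assert that a particular trained network has the bias used in our examples. Nor do they apply to all estimators: restricting the range of the calibration weights restores efficiency in the examples of Theorems 2 and 4.

Sections 2 and 3 describe the model and the estimator. Section 4 states the bounds and the limit law, and Section 5 treats the Gaussian model. All proofs are in the Appendix.

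**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{P,s}$ for the $L_s(P)$ norm. Population norms and expectations of estimated functions hold the training sample fixed. The average over one fold is $\mathbb P_n$, and $\|f\|_{n,s}=(\mathbb P_n\|f\|^s)^{1/s}$. Positive constants $c,C$ may change between lines. We abbreviate "with probability approaching one" to w.p.a.1.

## 2 Settings and Objective

We observe $N$ independent copies of $(Y,T,X)$, where $Y=Y^*(T)$ and $Y^*(t)\perp T\mid X$ for every $t$. Put $Z=(T,X)$. For a loss $L$ and a dose-response model $g$, the target is
$$\beta^*=\arg\min_{\beta\in\mathbb R^p}\int \mathbb E[L(Y^*(t),g(t;\beta))]\,dF_T(t).$$
We assume that $F_T\otimes F_X$ has a density $\pi_0$ with respect to the law of $Z$. This density is the stabilized weighting function. With $L'$ the derivative in the second argument, define
$$h(\beta)=L'(Y,g(T;\beta))\,\partial_\beta g(T;\beta),\qquad \mu_0(Z;\beta)=\mathbb E[h(\beta)\mid Z],\qquad \Psi(\beta)=\mathbb E[\pi_0h(\beta)].$$
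Write $\mu_*=\mu_0(\cdot;\beta^*)$, and let $\Sigma_0$ be the derivative of $\Psi$ at $\beta^*$.

### 2.1 Problem

Following Ai et al. (2021), we call $\widehat\beta$ *efficient* if
$$\widehat\beta-\beta^*=-\frac1N\sum_{i=1}^N\Sigma_0^{-1}\psi_i+o_P(N^{-1/2}),$$
where
$$\psi=\pi_0\{h(\beta^*)-\mu_*\}+\mathbb E[\pi_0\mu_*\mid T]+\mathbb E[\pi_0\mu_*\mid X].$$
Theorem 1 of Wu et al. (2025) proves this expansion for BNNW. Their Assumption 10 requires bounded weights, $2q>4$ moments of the score, and $\max(2q,1/\zeta)$ moments of the instrument. The central limit theorem for $\psi$ needs only two moments. Our objective is to find how many more calibration needs, and what happens without them.

## 3 Estimation Method

Split the sample into a fixed number $K\ge2$ of folds of size $n=N/K$. For each fold, the other folds supply weights $\widehat\pi\ge0$ and an instrument $\widehat\xi$ of fixed dimension. In BNNW, $\widehat\xi$ collects estimates of $\mu_0$ and $\partial_\beta\mu_0$ at a preliminary value of $\beta$. Index the observations in the fold by $1,\dots,n$, and set
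$$V_i=\widehat\pi(Z_i)\widehat\xi(Z_i),\qquad \mathbb U_nf=\frac1{n(n-1)}\sum_{j\ne l}f(T_j,X_l),\qquad \Delta=\mathbb U_n\widehat\xi-\mathbb P_nV.$$
The calibration weights remove the imbalance $\Delta$ by solving
$$\min_w\ \mathbb P_nD(w)\quad\text{subject to}\quad \mathbb P_n[(w-1)V]=\Delta.\tag{3.1}$$
The fold estimator $\widehat\beta^{(k)}$ minimizes $\mathbb P_n[w\widehat\pi L(Y,g(T;\beta))]$. Its score is $\Psi_n(\beta)=\mathbb P_n[w\widehat\pi h(\beta)]$. The final estimator is $\widehat\beta=K^{-1}\sum_k\widehat\beta^{(k)}$.

Throughout, $D:\mathbb R\to[0,\infty]$ is lower semicontinuous, convex, strictly convex where finite, and twice continuously differentiable near $1$. We normalize $D(1)=D'(1)=0$ and $D''(1)=1$.

**Assumption 1.** Let $\alpha\in[1,\infty]$.

(a) If $\alpha<\infty$, then $D(w)\ge c|w-1|^\alpha$ for $|w-1|\ge1$. If $\alpha=\infty$, then $D$ is infinite outside a bounded interval.

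(b) If $\alpha<\infty$, then $D(w)\le w^{\alpha+o(1)}$ as $w\to+\infty$.

We say that $D$ has *order* $\alpha$ if both parts hold. By convexity, every $D$ satisfies part (a) with $\alpha=1$. Table 1 lists common choices with the thresholds of Corollary 1 below.

| Discrepancy | $D(w)$ | Order | Moments needed |
|---|---|---|---|
| Entropy | $w\log w-w+1$, $w\ge0$ | $1$ | $\kappa\ge1/\zeta$ |
| Empirical likelihood | $w-1-\log w$, $w>0$ | $1$ | $\kappa\ge1/\zeta$ |
| Quadratic | $(w-1)^2/2$ on $\mathbb R$ or $[0,\infty)$ | $2$ | $\kappa\ge4/(1+2\zeta)$ |
| Range-restricted | $(w-1)^2/2$ on $[0,2]$ | $\infty$ | any $\kappa>2$ |

*Table 1. Wu et al. (2025) use entropy in their numerical work. Range-restricted calibration appears in Deville and Särndal (1992).*

## 4 Large Sample Properties

Fix $0<\zeta<1/2$ and $2<r\le\kappa<\infty$. Define
$$\omega=\begin{cases}0,&\kappa\zeta\ge1\text{ or }\alpha=\infty,\\[4pt] \min\left\{\dfrac{1/\kappa-\zeta}{\alpha-1},\ \dfrac{1-2\zeta}{\alpha}\right\},&\text{otherwise},\end{cases}\tag{4.1}$$
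where the first ratio is $+\infty$ if $\alpha=1$. Informally, the largest calibration weight can reach $N^\omega$ and the largest residual can reach $N^{1/r}$. One observation can then move the estimator by $N^{\omega+1/r-1}$.

### 4.1 Efficiency and Convergence Rates

**Assumption 2.**

(a) The point $\beta^*$ is interior to a compact set $\Theta$. The function $\Psi$ vanishes at $\beta^*$ and is bounded away from zero on $\Theta$ outside each neighborhood of $\beta^*$. The matrix $\Sigma_0$ is nonsingular.

(b) As $\beta\to\beta^*$, $h(\beta)\to h(\beta^*)$ in probability. With $H=\sup_\Theta\|h(\beta)\|$, each component of $\{h(\beta):\beta\in\Theta\}$ is a pointwise measurable class. Its $L_2(Q)$ covering number at radius $\varepsilon\|H\|_{Q,2}$ is at most $(C/\varepsilon)^C$, for every finitely supported $Q$ and $0<\varepsilon\le1$.

(c) $\|\mu_0(Z;\beta)-\mu_*(Z)\|\le G(Z)\|\beta-\beta^*\|$ on $\Theta$.

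**Assumption 3.** Put $\bar\pi=1+\pi_0+\widehat\pi$. For some $\rho_N\to0$, the following hold in each fold w.p.a.1.

(a) $\|\widehat\pi-\pi_0\|_{P,2}\le\rho_NN^{-\zeta}$ and $\min_{\mathbf Q}\|\bar\pi(\mu_*-\mathbf Q\widehat\xi)\|_{P,2}\le CN^{\zeta-1/2}$, where $\mathbf Q$ ranges over matrices.

(b) $\|\bar\pi\widehat\xi\|_{P,\kappa}+\|\bar\pi H\|_{P,r}+\|\bar\pi G\|_{P,2}\le C$.

(c) The eigenvalues of $\mathbb E[VV^\top]$ are at least $c$.

**Assumption 4.** In each fold, $\widehat\beta^{(k)}\in\Theta$ w.p.a.1, and $\|\Psi_n(\widehat\beta^{(k)})\|\le\inf_\Theta\|\Psi_n\|+o_P(N^{-1/2})$.

Assumptions 2 and 4 are usual for possibly non-smooth estimating equations. Assumption 4 corresponds to Assumption 6 of Wu et al. (2025), which we read as a condition on the calibrated fold estimator. Assumption 3(a) is the product-rate condition. For bounded weights and convex $\Theta$, it follows from their Assumption 9 by expanding $\mu_0$ about the preliminary estimator. Their moment conditions correspond to $r=2q$ and $\kappa=\max(2q,1/\zeta)$.

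**Theorem 1.** *Suppose that Assumptions 1(a) and 2–4 hold.*

*(i) If $\omega+1/r\le1/2$, then $\widehat\beta$ is efficient.*

*(ii) If $1/2<\omega+1/r\le1$ and $\|\bar\pi G\|_{P,r}\le C$ w.p.a.1, then $\widehat\beta-\beta^*=o_P(N^{\omega+1/r-1})$.*

The setting of Wu et al. (2025) has $\omega=0$. Even there, Theorem 1 lowers the score requirement from $r>4$ to $r>2$ and permits unbounded weights.

### 4.2 A Matching Lower Bound

Our examples use squared loss, a model $g(t;\beta)=\phi(t)^\top\beta$, and the true regression $m(Z)=\mathbb E[Y\mid Z]$. The components of the BNNW instrument then span the same space as those of $\mu_*$ and $\phi\phi^\top$, whatever the preliminary estimator. The solution of (3.1) depends only on this span, so we replace $\widehat\xi$ by a fixed basis $\xi$.

**Assumption 5.**

(a) The setting is the one just described, with $\pi_0>0$ and $\mathbb E[(\pi_0+\pi_0^2)\|\xi\|^2]<\infty$. The matrices $\Sigma_0=\mathbb E[\phi\phi^\top]$ and $\Omega=\mathbb E[\pi_0^2\xi\xi^\top]$ are nonsingular.

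(b) Each $\widehat\pi$ depends only on the treatments and covariates in the other folds. For a fixed bounded function $b$,
$$\|1-\widehat\pi/\pi_0-\epsilon_Nb\|_\infty=o_P(\epsilon_N),\qquad \epsilon_N\to0,\qquad \sqrt N\epsilon_N\to\infty.$$

Thus the weights have a leading bias of size $\epsilon_N$ in direction $b$. One example is $\widehat\pi=\pi_0(1-\epsilon_Nb)$. In the examples below, the uncalibrated weighted least squares estimator has error $O_P(\epsilon_N)$. We write $\delta=\mathbb E[\pi_0b\xi]$.

Let $T$ be uniform on $\{-1,1\}$, let $X$ be uniform on $(0,1)$, and let $e$ be standard normal, all independent. Consider
$$Y^*(t)=tX^{-a}+X^{-s}e,\qquad g(t;\beta)=\beta t,\qquad b(t,x)=1-2x.\tag{4.2}$$
Here $\pi_0=1$, and $\beta^*=1/(1-a)$ is half the average treatment effect. Take $\Theta=[\beta^*-1,\beta^*+1]$.

**Theorem 2.** *Let $D$ have order $\alpha$, and suppose that $\omega+1/r>1/2$. For every $\eta>0$, there are constants $a,s>0$ with the following property. In model (4.2), under Assumption 5 with $\epsilon_N=N^{-\zeta}(\log N)^{-2}$, Assumptions 2 and 3 hold with $G=1$, and*
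$$P\left(|\widehat\beta-\beta^*|\ge N^{\omega+1/r-1-\eta}\right)\to1.$$
*If $\omega+1/r\le1$, Assumption 4 holds as well. If $\omega+1/r>1+\eta$, the estimator diverges. In that case it remains inconsistent when each fold minimization is restricted to $\Theta$, which enforces Assumption 4.*

**Corollary 1.** *Let $D$ have order $\alpha$ and let $r=\kappa>2$. Assumptions 2–4 imply efficiency if and only if*
$$\kappa\ge\kappa^*:=\frac{2\alpha}{\alpha-1+2\zeta},$$
*where $\kappa^*=2$ if $\alpha=\infty$.*

Every threshold tends to $2$ as $\zeta\uparrow1/2$, in agreement with the classical equivalence of discrepancies. For slower weights, the thresholds separate.

**Remark 1.** For $\alpha=1$ the transition is discontinuous. The estimator is efficient at $\kappa=1/\zeta$. For any smaller $\kappa$, the exponent in the lower bound is $1/r-2\zeta$, which exceeds $-\zeta$. Calibration can therefore be polynomially worse than no calibration.

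For example, take $\zeta=1/12$ and $r=5$. Entropy calibration is efficient if $\kappa=12$, but can be inconsistent for each $\kappa\in[5,12)$. These examples meet the other rate, boundedness and moment requirements of Theorem 1 in Wu et al. (2025). Hence the exponent $1/\zeta$ in that theorem cannot be lowered.

### 4.3 Asymptotic Distribution of Entropy Calibration

Put $V^0=\pi_0\xi$ and $W^0=\pi_0\phi(T)\{Y-m(Z)\}$.

**Assumption 6.** The vector $(V^0,W^0)$ is regularly varying with index $\chi>2$. Thus $nP\{(V^0,W^0)/a_n\in\cdot\}\to\nu$ on continuity sets bounded away from the origin. Here $a_n=n^{1/\chi+o(1)}$, and $\nu$ is homogeneous of degree $-\chi$ and finite on such sets. With $t_n=n\epsilon_N/a_n$,
$$\vartheta_n:=\frac{\log t_n}{a_n\epsilon_N}\to\vartheta\in[0,\infty).$$
Let $(A_j,B_j)$ be the points of a Poisson process with intensity $\nu$. If $\vartheta=0$, assume that $\delta$ is almost surely interior to the convex cone generated by the $A_j$.

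**Theorem 3.** *Let $D$ be the entropy discrepancy, and suppose that Assumptions 5 and 6 hold. Almost surely there is a unique sequence $c_j\ge0$ such that, for some vector $\gamma$,*
$$\vartheta\Omega\gamma+\sum_jc_jA_j=\delta,\qquad \gamma^\top A_j\le1,\qquad c_j(1-\gamma^\top A_j)=0\quad\text{for all }j.\tag{4.3}$$
*At most $\dim\xi$ of the $c_j$ are positive. If $\Gamma_1,\dots,\Gamma_K$ are independent copies of $\Gamma=\sum_jc_jB_j$, then*
$$\epsilon_N^{-1}(\widehat\beta-\beta^*)\overset d\to\frac1K\sum_{k=1}^K\Sigma_0^{-1}\Gamma_k.$$

For $\vartheta>0$, (4.3) gives the optimality conditions of the nonnegative lasso
$$\min_{c\ge0}\ \frac12\Big\|\Omega^{-1/2}\Big(\delta-\sum_jc_jA_j\Big)\Big\|^2+\vartheta\sum_jc_j.$$
The quadratic term is the cost of adjusting all weights slightly. The linear term is the cost of placing large weights on a few observations. The solution is zero with probability $\exp[-\nu\{(A,B):\delta^\top\Omega^{-1}A>\vartheta\}]$.

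In model (4.2) with $s=a<1/2$, $a_n=n^a$ and $\vartheta>0$, only the largest point can be active. Solving (4.3) gives
$$\Gamma\overset d=\left\{\frac{a}{(1-a)(2-a)}-\vartheta\,\mathrm{Var}(X^{-a})\,E^a\right\}_+e,$$
where $E$ is standard exponential and independent of $e$.

## 5 A Continuous Treatment Example

Polynomial tails arise even when all variables are normal. Let $T$ and $X$ be jointly standard normal with correlation $\varrho>0$, and let
$$Y^*(t)=\beta^*t+X+e,\qquad g(t;\beta)=\beta t,\tag{5.1}$$
where $e$ is an independent standard normal variable. We may take $\xi=(T^2,TX)^\top$. The variables $U_1=(T-X)/\sqrt{2-2\varrho}$ and $U_2=(T+X)/\sqrt{2+2\varrho}$ are independent standard normal, and
$$\pi_0=\sqrt{1-\varrho^2}\,\exp\{\varrho(U_1^2-U_2^2)/2\}.\tag{5.2}$$
So $\mathbb E\pi_0^\kappa<\infty$ exactly when $\kappa<1/\varrho$, and $\psi$ has finite variance exactly when $\varrho<1/2$. Put $v=(1,-1)^\top$ and
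$$\Lambda(b)=v^\top\Omega^{-1}\mathbb E[\pi_0b\xi].$$
This linear functional is nonzero, because it is positive at $b=\operatorname{sign}(v^\top\Omega^{-1}\xi)$.

**Theorem 4.** *Consider (5.1) with $0<\varrho<1/2$. Let $D$ have order $\alpha$, and let Assumption 5 hold with $\epsilon_N=N^{-\zeta}(\log N)^{-2}$.*

*(i) If $\varrho<1/\kappa^*$, then $\widehat\beta$ is efficient.*

*(ii) If $\varrho>1/\kappa^*$ and $\Lambda(b)>0$, then $|\widehat\beta-\beta^*|\ge N^{-1/2+\eta}$ w.p.a.1 for some $\eta>0$.*

*(iii) Suppose that $\alpha=1$ and $D=\infty$ on $(-\infty,0)$. If $\varrho>\zeta$ and $\Lambda(b)>0$, then $|\widehat\beta-\beta^*|\ge N^{-\zeta-\eta}$ w.p.a.1 for every $\eta>0$.*

At the familiar value $\zeta=1/4$, the critical correlation is $1/4$ for entropy and $3/8$ for quadratic calibration. Range-restricted calibration is efficient for all $\varrho<1/2$, which is the entire range where the efficiency bound is finite.

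## Appendix: Proofs

We work in one fold. For statements about that fold alone, we condition on the training sample and treat $\widehat\pi,\widehat\xi$ as deterministic sequences satisfying the assumed bounds. The resulting statements in probability then hold unconditionally. Put
$$u_i=|w_i-1|,\qquad S=\{i:u_i>1\},\qquad \Delta_S=\frac1n\sum_{i\in S}(w_i-1)V_i.$$

### A.1 The Calibration Weights

The usual argument, going back to Owen (1990), shows that all weights are uniformly close to one. The next two lemmas do not need that property.

**Lemma 1.** *Suppose that Assumption 1(a) holds with $\alpha<\infty$, that $\|V\|_{P,\kappa}\le C$ for some $\kappa>2$, that Assumption 3(c) holds, and that $\Delta=o_P(1)$. Then w.p.a.1 problem (3.1) has a unique solution, and there is a vector $\lambda$ such that $\tau_i:=\lambda^\top V_i$ is a subgradient of $D$ at $w_i$. Moreover:*

*(a) $\|\lambda\|\le C\|\Delta\|$ and $\mathbb P_nD(w)\le C\|\Delta\|^2$;*

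*(b) $u_i\le C|\tau_i|$ for $i\notin S$, and $1\le u_i^{\alpha-1}\le C|\tau_i|$ for $i\in S$;*

*(c) $\Delta=\mathbb P_n[VV^\top]\lambda+\Delta_S+o_P(\|\lambda\|)$.*

*Proof.* Since $\kappa>2$, there is a fixed $M$ such that $\Omega_M=\mathbb P_n[VV^\top1\{\|V\|\le M\}]$ has eigenvalues at least $c$ w.p.a.1. Let $F(z)$ be the optimal value of (3.1) with $z$ in place of $\Delta$. The feasible weights $1+z^\top\Omega_M^{-1}V_i1\{\|V_i\|\le M\}$ show that
$$0\le F(z)\le C\|z\|^2\qquad\text{for }\|z\|\le c.$$
Coercivity, lower semicontinuity and strict convexity give a unique solution at $z=\Delta$.

The function $F$ is convex and finite near $\Delta$, so it has a subgradient $\lambda$ there. We take $\lambda=0$ if $\Delta=0$. For every vector $w'$,
$$\mathbb P_nD(w')\ge F(\mathbb P_n[(w'-1)V])\ge\mathbb P_nD(w)+\lambda^\top\mathbb P_n[(w'-w)V].$$
Varying one coordinate shows that $\tau_i$ is a subgradient at $w_i$. If $\lambda\ne0$, then
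$$\|\lambda\|\|\Delta\|\le F(\Delta+\|\Delta\|\lambda/\|\lambda\|)\le C\|\Delta\|^2.$$
This proves (a).

The subgradient inequality at $1$ gives $D(w_i)\le u_i|\tau_i|$. Also, $D(w_i)\ge cu_i^2$ off $S$ and $D(w_i)\ge cu_i^\alpha$ on $S$. This proves (b).

If $|\tau_i|$ is small, (b) places $w_i$ near $1$, where $D'(w)=(w-1)\{1+o(1)\}$. Hence there is a bounded nondecreasing function $\varpi$ with $\varpi(0+)=0$ such that
$$|(w_i-1)1\{i\notin S\}-\tau_i|\le|\tau_i|\varpi(|\tau_i|).$$
Splitting at $\|V_i\|=\|\lambda\|^{-1/2}$ bounds the remainder in (c) by
$$\|\lambda\|\left\{\varpi(\|\lambda\|^{1/2})\mathbb P_n\|V\|^2+C\|\lambda\|^{(\kappa-2)/2}\mathbb P_n\|V\|^\kappa\right\}=o_P(\|\lambda\|).\qquad\square$$

For a scalar function $f$, the standard moment formulas for a U-statistic give
$$\mathbb E\mathbb U_nf=\mathbb E[\pi_0f],\qquad \mathrm{Var}(\mathbb U_nf)\le C\,\mathbb E[\pi_0f^2]/n.\tag{A.1}$$
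Under Assumption 3 it follows that $\Delta=\mathbb E[(\pi_0-\widehat\pi)\widehat\xi]+O_P(n^{-1/2})=o_P(n^{-\zeta})$.

**Lemma 2.** *Under Assumptions 1(a) and 3, with $\alpha<\infty$, for every fixed $j\ge1$,*
$$\|u1_{S^c}\|_{n,2}=o_P(n^{-\zeta}),\qquad |S|=o_P(n^{1-\kappa\zeta}),\qquad \|u\|_{n,j}=o_P(1\vee n^{\omega-1/j}).$$

*Proof.* Lemma 1(a) gives the first bound. Since $u_i\le1$ off $S$, it also gives $\|u1_{S^c}\|_{n,j}=o_P(1)$. Parts (a) and (b) of that lemma imply
$$\sum_Su_i^\alpha=o_P(n^{1-2\zeta}),\qquad |S|\le\sum_Su_i^{\kappa(\alpha-1)}\le C\|\lambda\|^\kappa\sum_i\|V_i\|^\kappa=o_P(n^{1-\kappa\zeta}).$$
If $\kappa\zeta\ge1$, then $S$ is empty w.p.a.1, and we are done.

Otherwise, by (4.1), one of these two bounds reads $\sum_Su_i^l=o_P(n^{l\omega})$, with $l>0$ and $l\omega<1$. If $j\le l$, then $\sum_Su_i^j\le\sum_Su_i^l=o_P(n)$. If $j>l$, then $(\sum_Su_i^j)^{1/j}\le(\sum_Su_i^l)^{1/l}=o_P(n^\omega)$. Either case gives the last claim. $\square$

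### A.2 Proof of Theorem 1

A discrepancy with bounded domain satisfies Assumption 1(a) for every finite $\alpha$, and $\omega+1/r<1/2$ for large $\alpha$. We may therefore assume $\alpha<\infty$. Put
$$R_n=n^{-1/2}\vee n^{\omega+1/r-1},\qquad 1/j=1/2-1/r.$$
Lemma 2, Hölder's inequality and $r\le\kappa$ give $\|u\|_{n,j}=o_P(\sqrt nR_n)$ and
$$\|u\|_{n,2}\le o_P(n^{-\zeta})+\|u\|_{n,j}(|S|/n)^{1/r}=o_P(n^{1/2-\zeta}R_n).\tag{A.2}$$

*Step 1: the calibrated residuals.* Let $\widetilde h(\beta)=h(\beta)-\mu_0(Z;\beta)$ and $\bar H=\mathbb E[H^2\mid Z]^{1/2}$. Given $Z_1,\dots,Z_n$, the multipliers $(w_i-1)\widehat\pi_i$ are fixed, and the $\widetilde h_i(\beta)$ are independent and centered.

Apply symmetrization and Dudley's entropy bound (van der Vaart and Wellner, 1996, Sections 2.2–2.3). The covering numbers are bounded by Assumption 2(b), with $Q$ giving observation $i$ mass proportional to $u_i^2\widehat\pi_i^2$. We obtain
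$$\mathbb E\Big[\sup_\Theta\big\|\mathbb P_n[(w-1)\widehat\pi\widetilde h(\beta)]\big\|\ \Big|\ Z_1,\dots,Z_n\Big]\le\frac C{\sqrt n}\|u\widehat\pi\bar H\|_{n,2}\le\frac C{\sqrt n}\|u\|_{n,j}\|\widehat\pi\bar H\|_{n,r}.$$
The last norm is $O_P(1)$ by Jensen's inequality. Therefore
$$\sup_\Theta\big\|\mathbb P_n[(w-1)\widehat\pi\widetilde h(\beta)]\big\|=o_P(R_n).\tag{A.3}$$
Also, $(\widehat\pi-\pi_0)H$ tends to zero in probability and is bounded in $L_r$ with $r>2$. Hence
$$\|(\widehat\pi-\pi_0)H\|_{P,2}\to0.\tag{A.4}$$

*Step 2: the score at $\beta^*$.* Let $f=\mu_*-\mathbf Q\widehat\xi$, with $\mathbf Q$ attaining the minimum in Assumption 3(a). The constraint in (3.1) gives
$$\Psi_n(\beta^*)=\mathbb P_n[w\widehat\pi\widetilde h(\beta^*)]+\mathbb U_n\mu_*+\{\mathbb P_n[\widehat\pi f]-\mathbb U_nf\}+\mathbb P_n[(w-1)\widehat\pi f].$$
We treat the four terms in order.

- By (A.3) and (A.4), the first is $\mathbb P_n[\pi_0\widetilde h(\beta^*)]+o_P(R_n)$.
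- The second has mean zero and a square-integrable kernel. By the Hoeffding decomposition, it equals $\mathbb P_n\{\mathbb E[\pi_0\mu_*\mid T]+\mathbb E[\pi_0\mu_*\mid X]\}+O_P(n^{-1})$.
- By (A.1), the third has mean $\mathbb E[(\widehat\pi-\pi_0)f]=o(n^{-1/2})$ and variance $o(n^{-1})$.
- By (A.2), the fourth has norm at most $\|u\|_{n,2}O_P(n^{\zeta-1/2})=o_P(R_n)$.

Thus, without using Assumption 4,
$$\Psi_n(\beta^*)=\mathbb P_n\psi+o_P(R_n).\tag{A.5}$$

*Step 3: increments of the score.* A pointwise measurable class with polynomial uniform covering numbers and a square-integrable envelope is Donsker. The expected supremum of its empirical process is at most a constant times the $L_2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorems 2.5.2 and 2.14.1). Multiplication by one function preserves the covering bound.

It follows that
$$\nu_n(\beta)=(\mathbb P_n-P)[\pi_0\{h(\beta)-h(\beta^*)\}]$$
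is uniformly $O_P(n^{-1/2})$. By dominated convergence, $\pi_0h(\beta)$ is $L_2$-continuous at $\beta^*$. So $\nu_n$ is $o_P(n^{-1/2})$ along any consistent sequence. By (A.4), the same process with $\widehat\pi-\pi_0$ in place of $\pi_0$ is uniformly $o_P(n^{-1/2})$.

Next, $\mathbb E[|\widehat\pi-\pi_0|G]=o(1)$ and $\mathbb P_n[u\widehat\pi G]=o_P(1)$. In case (i), the latter follows from (A.2) and the Cauchy–Schwarz inequality. In case (ii), it follows from Hölder's inequality, because Lemma 2 gives $\|u\|_{n,r/(r-1)}=o_P(1)$. Combining these facts with (A.3) and Assumption 2(c), we get, uniformly on $\Theta$,
$$\Psi_n(\beta)=\Psi_n(\beta^*)+\Psi(\beta)+\nu_n(\beta)+o_P(R_n+\|\beta-\beta^*\|).\tag{A.6}$$

*Step 4: conclusion.* Assumption 2(a) implies $\|\Psi(\beta)\|\ge c\|\beta-\beta^*\|$ on $\Theta$. Assumption 4, (A.5) and (A.6) therefore give
$$\widehat\beta^{(k)}-\beta^*=O_P(n^{-1/2})+o_P(R_n).$$
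This proves (ii).

In case (i), $R_n=n^{-1/2}$. Evaluating (A.6) at $\beta^*-\Sigma_0^{-1}\Psi_n(\beta^*)$ shows that $\inf_\Theta\|\Psi_n\|=o_P(n^{-1/2})$. Evaluating it at $\widehat\beta^{(k)}$ then gives $\widehat\beta^{(k)}-\beta^*=-\Sigma_0^{-1}\mathbb P_n\psi+o_P(n^{-1/2})$. Averaging over the folds proves (i). $\square$

### A.3 Preliminaries for the Examples

Suppose that Assumption 5 holds, and let $W_i=\widehat\pi_i\phi(T_i)\{Y_i-m(Z_i)\}$. Both $\mu_*$ and $\phi\phi^\top$ are balanced, so
$$\widehat\beta^{(k)}-\beta^*=-(\mathbb P_n\phi\phi^\top)^{-1}\Psi_n(\beta^*)=(\mathbb P_n\phi\phi^\top)^{-1}\{\mathbb P_n[wW]-\mathbb U_n\mu_*\}.\tag{A.7}$$
Here $\mathbb U_n\mu_*=O_P(n^{-1/2})$. If Assumptions 1(a), 2 and 3 hold and $\omega+1/r\le1$, then (A.5) and (A.7) verify Assumption 4.

By (A.1), $\Delta=\epsilon_N\delta+o_P(\epsilon_N)$. In each example $V^0$ has more than two moments. Lemma 1 therefore gives $\lambda=O_P(\epsilon_N)$ and
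$$\epsilon_N\delta=\Omega\lambda+\Delta_S+o_P(\epsilon_N).\tag{A.8}$$

Under Assumption 1(b), the subgradient inequality at $2y$ shows that, as $y\to\infty$,
$$w_i\le y\quad\Longrightarrow\quad\tau_i\le D(2y)/y\le y^{\alpha-1+o(1)}.\tag{A.9}$$

Finally, consider (4.2) or (5.1), and condition on all $N$ values of $Z$. The fold estimators are then independent and normal. If $\sigma_n$ is the conditional standard deviation of the first, then
$$P(|\widehat\beta-\beta^*|\le y\mid Z_1,\dots,Z_N)\le Ky/\sigma_n.\tag{A.10}$$
It therefore suffices to bound $\sigma_n$ from below.

### A.4 Proofs of Theorem 2 and Corollary 1

The hypothesis implies $\omega>0$, so $\alpha<\infty$ and $\kappa\zeta<1$. Choose $\theta\in(0,\omega)$ and $s\in(0,1/r)$ with $\theta+s>\omega+1/r-\eta$. By (4.1), any $a$ slightly larger than $\zeta+\theta(\alpha-1)$ satisfies
$$\zeta+\theta(\alpha-1)<a<1/\kappa,\qquad \theta+a-1<-\zeta.\tag{A.11}$$
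Put $J=X^{-a}$ and $\xi=(1,J)^\top$. Then $\xi\in L_\kappa$ and $H\le C+J+X^{-s}|e|\in L_r$. The score is $h(\beta)=\beta-TY$, and $\mu_*=\beta^*-J$ lies in the span of $\xi$. Hence Assumptions 2 and 3 hold with $G=1$.

*Step 1: an inequality forced by balance.* We have $\delta=(0,\delta_2)^\top$, where $\delta_2=a/\{(1-a)(2-a)\}>0$. Multiplying (A.8) by $(-\beta^*,1)$ gives
$$\epsilon_N\delta_2=\mathrm{Var}(J)\lambda_2+\frac1n\sum_S(w_i-1)\widehat\pi_i(J_i-\beta^*)+o_P(\epsilon_N).$$
By Lemma 1(b), $J_i\ge c/\|\lambda\|>\beta^*$ throughout $S$ w.p.a.1. Terms with $w_i<0$ are thus negative, and
$$\epsilon_N\delta_2\le\mathrm{Var}(J)\lambda_2+\frac Cn\sum_{w_i>2}u_iJ_i+o_P(\epsilon_N).\tag{A.12}$$

*Step 2: some weight exceeds $n^\theta$.* Let $\mathcal A=\{\max_iw_i\le n^\theta\}$. Put $l_n=n^{\theta(\alpha-1)-a+\iota}$ for a small $\iota>0$. We have $\tau_i=\widehat\pi_i(\lambda_1+\lambda_2J_i)$, where $\lambda_1=o_P(1)$ and $\widehat\pi\to1$ uniformly in probability. Moreover, $\max_iJ_i\ge n^a/\log n$ w.p.a.1.

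Apart from an event of vanishing probability, (A.9) therefore gives $\lambda_2\le l_n$ on $\mathcal A$. Lemma 1(b) then gives
$$1\le u_i^{\alpha-1}\le Cl_nJ_i\qquad\text{whenever }w_i>2.$$
Let $j=1/a>2$. For these indices,
$$u_iJ_i\le CJ_i^j\,l_n^{j-1}u_i^{1-(\alpha-1)(j-1)}.$$
Truncating at $X=n^{-2}$ shows that $\mathbb P_nJ^j=\mathbb P_nX^{-1}=O_P(\log n)$. Since $1\le u_i\le n^\theta$ for the indices in question, on $\mathcal A$ we have
$$\frac1n\sum_{w_i>2}u_iJ_i\le O_P(\log n)\max\{l_n^{j-1},\ n^{\theta+a-1+(j-1)\iota}\}.$$
By (A.11), for small $\iota$ this bound and $l_n$ are both $o_P(\epsilon_N)$. This contradicts (A.12) on $\mathcal A$. Hence $P(\mathcal A)\to0$.

*Step 3: the large weight multiplies a large residual.* Let $i^*$ maximize $\tau_i$. By strict convexity it also maximizes $w_i$, so $w_{i^*}>n^\theta$ and $\tau_{i^*}\ge c$ w.p.a.1. The formula for $\tau_i$ now implies $\lambda_2>0$ and $J_{i^*}\ge\frac12\max_iJ_i$ w.p.a.1. Hence $X_{i^*}=O_P(1/n)$. By (A.7), w.p.a.1,
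$$\sigma_n\ge n^{-1}w_{i^*}\widehat\pi_{i^*}X_{i^*}^{-s}\ge n^{\theta+s-1}/\log n.$$
The lower bound follows from (A.10). The assertion about Assumption 4 was proved in Section A.3.

If $\omega+1/r>1+\eta$, every fold has a diverging conditional standard deviation and a conditional mean tending to $\beta^*$. Restricting the minimization to $\Theta$ clips each fold estimator, and the clipped value minimizes $|\Psi_n|$ over $\Theta$. All $K$ clipped values equal $\beta^*+1$ with probability tending to $2^{-K}$. This proves Theorem 2.

For Corollary 1, the case $\alpha=\infty$ is immediate. For $\alpha<\infty$ and $r=\kappa$, (4.1) shows that $\omega\le1/2-1/\kappa$ is equivalent to $1/2-\zeta\le\alpha(1/2-1/\kappa)$. This is the inequality $\kappa\ge\kappa^*$. Now apply Theorems 1 and 2. $\square$

### A.5 Proof of Theorem 3

*Step 1: uniqueness.* We use a general-position argument of the kind given for the lasso by Tibshirani (2013). Let $\mathcal L$ be an affine subspace that misses the origin. The sets $y\mathcal L\times\mathbb R^p$, $1\le y\le2$, are disjoint, and their union has finite $\nu$-measure. Homogeneity forces $\nu(\mathcal L\times\mathbb R^p)=0$.

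By the Mecke formula, almost surely no $A_j$ lies in the affine hull of other linearly independent points. Consequently, for all $\gamma$ simultaneously, the points with $\gamma^\top A_j=1$ are linearly independent. There are at most $\dim\xi$ of them.

Suppose that $(\gamma,c)$ and $(\gamma',c')$ solve (4.3). Subtract their equations and multiply by $\gamma-\gamma'$ to get
$$\vartheta(\gamma-\gamma')^\top\Omega(\gamma-\gamma')+\sum_jc_j(1-\gamma'^\top A_j)+\sum_jc'_j(1-\gamma^\top A_j)=0.$$
All terms are nonnegative. So $\vartheta\gamma=\vartheta\gamma'$, and both sequences are supported on $\{j:\gamma^\top A_j=1\}$. Linear independence gives $c=c'$.

*Step 2: rescaling.* Since $\chi>2$ and $\sqrt n\epsilon_N\to\infty$, we have $n^c\le t_n\le n$ for large $n$. Define
$$(A_{ni},B_{ni})=\frac{(V_i,W_i)}{a_n},\qquad \gamma_n=\frac{a_n\lambda}{\log t_n},\qquad c_{ni}=\frac{w_i-1}{t_n}.$$
For entropy, $w_i=e^{\tau_i}=t_n^{\gamma_n^\top A_{ni}}$. The balance constraint becomes $\sum_ic_{ni}A_{ni}=\delta_n$, where $\delta_n=\Delta/\epsilon_N\to\delta$ in probability.

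Regular variation implies that the point process of the $(V_i^0,W_i^0)/a_n$ converges in distribution, away from the origin, to the Poisson process with intensity $\nu$ (Resnick, 2007, Chapter 6). The same holds for $(A_{ni},B_{ni})$, because $\widehat\pi/\pi_0\to1$ uniformly in probability.

*Step 3: tightness of $\gamma_n$.* If $\vartheta>0$, this follows from $\lambda=O_P(\epsilon_N)$. Suppose that $\vartheta=0$. Lemma 1(a) gives $\max_iw_i\le Cn$ w.p.a.1, and hence $\max_i\gamma_n^\top A_{ni}\le C$. Also,
$$\gamma_n^\top\delta_n=\sum_ic_{ni}\gamma_n^\top A_{ni}\ge0.$$
Take any subsequential joint limit of the point process and $\gamma_n/(1+\|\gamma_n\|)$. If the second component were a unit vector $z$, then $z^\top A_j\le0$ for every $j$, while $z^\top\delta\ge0$. This is impossible when $\delta$ is interior to the cone. The limit thus has norm less than one almost surely, which proves tightness.

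*Step 4: reduction to finitely many observations.* For $i\in S$ we have $\|V_i\|\ge ca_n/(\|\gamma_n\|\log n)$. All moments of $V^0$ below $\chi$ are finite, so Markov's inequality gives $|S|=O_P(n^\iota)$ for every $\iota>0$.

Let $S'=\{i:\gamma_n^\top A_{ni}>1/2\}$, which is contained in $S$ for large $n$. On $S\setminus S'$ we have $0<c_{ni}\le t_n^{-1/2}$. Since $\max_i\|(A_{ni},B_{ni})\|=O_P(1)$, these indices contribute $o_P(1)$ to $\sum_ic_{ni}(A_{ni},B_{ni})$. Conditional centering gives $\mathbb P_nW=O_P(n^{-1/2})$ and $\mathbb P_n[(w-1)1_{S^c}W]=O_P(n^{-1/2})$. Together with (A.8), this yields
$$\delta=\vartheta\Omega\gamma_n+\sum_{S'}c_{ni}A_{ni}+o_P(1),\qquad \epsilon_N^{-1}\mathbb P_n[wW]=\sum_{S'}c_{ni}B_{ni}+o_P(1).\tag{A.13}$$

*Step 5: passage to the limit.* From any subsequence, extract one along which the point process, $\gamma_n$ and the remainders in (A.13) converge jointly in distribution. By Skorokhod's representation, we may take the convergence to be almost sure, with $\gamma_n\to\gamma$.

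Fix a realization. Choose $y>0$ with $y\sup_n\|\gamma_n\|\le1/2$ and $\|A_j\|\ne y$ for all $j$. The finitely many points with $\|A_{ni}\|>y$ include those indexed by $S'$, and they converge to the corresponding Poisson points.

Multiplying the first equation of (A.13) by $\gamma_n$ shows that $\sum_{S'}c_{ni}$ is bounded. The formula $c_{ni}=(t_n^{\gamma_n^\top A_{ni}}-1)/t_n$ then rules out $\gamma^\top A_j>1$. It also forces the coefficient to tend to zero if $\gamma^\top A_j<1$. Every limit point of the coefficients therefore solves (4.3). This proves existence, and Step 1 gives $\sum_{S'}c_{ni}B_{ni}\to\Gamma$.

The argument applies jointly to the $K$ folds, whose limiting point processes are independent. Equation (A.7) completes the proof. $\square$

### A.6 Proof of Theorem 4

By (5.2) and Hölder's inequality, Assumptions 2 and 3 hold for any $r=\kappa\in(2,1/\varrho)$. In case (i), choose such a $\kappa\ge\kappa^*$ and apply Section A.3 and Theorem 1.

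For the other parts, fix any such $\kappa$. Let $i^*$ be the observation with the largest $U_1$. At this observation, $U_1/\sqrt{2\log n}\to1$ in probability and, by independence, $U_2=O_P(1)$. Therefore
$$\widehat\pi_{i^*}|T_{i^*}|=n^{\varrho+o_P(1)},\qquad V_{i^*}=n^{\varrho+o_P(1)}\{v+o_P(1)\}.\tag{A.14}$$
Equation (A.8) gives
$$\epsilon_N\Lambda(b)=v^\top\lambda+v^\top\Omega^{-1}\Delta_S+o_P(\epsilon_N).\tag{A.15}$$
Also, w.p.a.1,
$$\|V_i\|\le C\sqrt{\log n}\,\widehat\pi_i|T_i|\ \text{ for all }i,\qquad \sigma_n^2\ge\frac c{n^2}\sum_iw_i^2\widehat\pi_i^2T_i^2.\tag{A.16}$$

*Part (ii).* The inequality $\varrho>1/\kappa^*$ says that $\alpha<\infty$ and $(\alpha-1)(1/2-\varrho)-\varrho<-\zeta$. Choose $0<\iota<(\kappa/2-1)\zeta$ so small that
$$(\alpha-1)(1/2+\iota-\varrho)-\varrho<-\zeta.$$
Let $\mathcal A=\{\sum_iw_i^2\widehat\pi_i^2T_i^2\le n^{1+2\iota}\}$. On $\mathcal A$ we have $w_{i^*}\le n^{1/2+\iota-\varrho+o_P(1)}$. So (A.9), (A.14) and $\lambda=O_P(\epsilon_N)$ give $v^\top\lambda\le o_P(\epsilon_N)$.

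On the same event, Lemma 2 and (A.16) give
$$\|\Delta_S\|\le(|S|/n)^{1/2}\{\|wV\|_{n,2}+\|V\|_{n,2}\}=o_P(n^{-\kappa\zeta/2+\iota}\sqrt{\log n})=o_P(\epsilon_N).$$
These two bounds contradict (A.15), so $P(\mathcal A)\to0$. Thus $\sigma_n\ge cn^{-1/2+\iota}$ w.p.a.1, and (A.10) proves (ii).

*Part (iii).* Lemma 1(a) gives $\max_iw_i\le Cn$ w.p.a.1. By (A.9), there is a deterministic sequence $1\le y_n=n^{o(1)}$ with $\max_i\tau_i\le y_n$ w.p.a.1. Since $\varrho>\zeta$, (A.14) again gives $v^\top\lambda\le o_P(\epsilon_N)$. By (A.15),
$$\|\Delta_S\|\ge c\epsilon_N\quad\text{w.p.a.1}.\tag{A.17}$$

We next show that $S$ is small. The weights are nonnegative, so $S=\{i:w_i>2\}$. By Lemma 1(b), there is a fixed $c_0\in(0,1)$ such that, w.p.a.1, $\lambda^\top V_i^0>c_0$ on $S$ and $\lambda^\top V_i^0\le2y_n$ for all $i$.

Write $(U_1,U_2)=\sqrt{2E}(\cos\theta,\sin\theta)$, where $E$ is standard exponential and $\theta$ is independent and uniform. Then
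$$V^0=E\,e^{\varrho E\cos2\theta}q(\theta)$$
for a bounded vector function $q$. Fix any vector $l$ with $\|l\|\le n^{-\zeta}$. On the set $\{E\le2\log n,\ l^\top V^0>c_0\}$, we have $\varrho\cos2\theta\ge\zeta/3$ for large $n$, uniformly in $l$.

Shift this set by increasing $E$ by $(3/\zeta)\log(2y_n/c_0)$. The shifted set lies in $\{l^\top V^0>2y_n\}$, and its probability is $(2y_n/c_0)^{-3/\zeta}$ times that of the original set. Hence
$$P(l^\top V^0>c_0)\le n^{-2}+(2y_n/c_0)^{3/\zeta}P(l^\top V^0>2y_n).\tag{A.18}$$

The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) imply that, w.p.a.1, every half-plane $\mathcal H$ satisfies
$$P(V^0\in\mathcal H)\le2\mathbb P_n(V^0\in\mathcal H)+\frac{C\log n}n,\qquad \mathbb P_n(V^0\in\mathcal H)\le2P(V^0\in\mathcal H)+\frac{C\log n}n.$$
Since $\|\lambda\|\le n^{-\zeta}$ w.p.a.1, we may take $l=\lambda$ in (A.18). The half-plane on its right side contains no observation. The two inequalities therefore give $|S|\le Cy_n^{3/\zeta}\log n=n^{o(1)}$.

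By (A.17), some $i\in S$ has $w_i\|V_i\|\ge n^{1-\zeta-o(1)}$. Now (A.16) gives $\sigma_n\ge n^{-\zeta-o(1)}$ w.p.a.1, and (A.10) proves (iii). $\square$
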